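\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\bD}{\mathbf D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

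\begin{document}

\title[Transfer of null controllability]{On the transfer of null controllability from one parabolic equation to coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cM$ generate an analytic semigroup on $L^2$ and be local near the control region, in a sense that covers degenerate divergence form operators with measurable coefficients. We consider $n$ equations driven by $\cM$ and coupled by constant matrices. The diffusion matrix has positive eigenvalues, the smallest being $d$, and arbitrary Jordan blocks. We prove that if the scalar equation is null controllable in time $S$ from a slightly smaller region, then in every time $T>S/d$ the system is null controllable if and only if the Kalman rank condition holds. Conversely, null controllability of the system in time $T$ implies that of the scalar equation in every time larger than $dT$. No Carleman estimate, spectral inequality or self-adjointness is assumed. This gives the minimal control time of Grushin systems controlled from a strip crossing the domain. We show that the transfer can fail for every parabolic diffusion matrix with a non-real eigenvalue, and that it holds for such matrices when the small-time scalar control cost satisfies a log-log integrability condition.
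\end{abstract}

\maketitle

\section{Introduction and main results}

We study the null controllability of the system
\begin{equation}\label{syst}
\begin{cases}
\partial_tY=(\bD\cM+A)Y+Bv\one_\omega&\text{in }(0,T)\times\Omega,\\
Y(0)=Y_0\in H^n .
\end{cases}
\end{equation}
Here $\Omega$ is a measure space, $H=L^2(\Omega;\C)$, $\omega\subset\Omega$ is measurable, $\bD$ and $A$ are constant $n\times n$ matrices, $B$ is a constant $n\times m$ matrix, and $v\in L^2(0,T;H^m)$ is the control. The operator $\cM$ is closed and densely defined on $H$, has nonempty spectrum, and acts on each component. Boundary conditions are part of its domain. Put $\Sigma_\alpha=\{\mu\neq0:|\arg(-\mu)|<\alpha\}$. We always assume that the system is parabolic: for some $\beta\in\R$ and $\alpha\in(0,\pi/2)$,
\begin{equation}\label{parab}
\|(\mu+\beta-\cM)^{-1}\|\le \frac{C}{1+|\mu|}\quad(\mu\notin\Sigma_\alpha),
\qquad \sigma(\bD)\subset\{w\ne0:|\arg w|<\tfrac\pi2-\alpha\}.
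\end{equation}
If the eigenvalues of $\bD$ are positive, this only says that $\cM$ generates an analytic semigroup. If $\cM$ is self-adjoint and bounded above, it says that the eigenvalues of $\bD$ have positive real parts. We compare \eqref{syst} with the scalar equation
\begin{equation}\label{scal}
\partial_ty=\cM y+v\one_{\omega_0},\qquad y(0)=y_0\in H .
\end{equation}
Null controllability in time $T$ means that every initial state can be steered to $0$ at time $T$. The cost is the best constant $C$ for which this can be done with $\|v\|_{L^2}$ at most $C$ times the norm of the initial state.

For uniformly elliptic self-adjoint operators and diagonalizable $\bD$, Ammar-Khodja, Benabdallah, Dupaix and Gonz\'alez-Burgos \cite{A4} characterized the null controllability of \eqref{syst} by a Kalman rank condition. Ait Benhassi, Fadili and Maniar \cite{ABFM}, whose paper is our starting point, obtained the same characterization for the degenerate operator $\cM y=(ay_x)_x$ on $(0,1)$. Non-diagonalizable matrices were treated by Carleman estimates in \cite{FGT}, for Jordan blocks of size at most four, and in \cite{ABFM2} for the degenerate operator. Lissy and Zuazua \cite{LZ} handled all coercive matrices for the Laplacian by means of the Lebeau--Robbiano spectral inequality. That approach has been carried over to Stokes systems \cite{LT} and to measurable control sets \cite{CL}. See also \cite{ALL} for time-dependent matrices.

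The proofs for constant matrices start from a Carleman estimate or a spectral inequality for the operator at hand. They do not say whether the null controllability of \eqref{scal} is enough. Moreover, these two tools give controllability in arbitrarily small time, so they do not reach operators with a positive minimal time, such as the Grushin operator. The closest earlier result that uses scalar controllability as its input is, to our knowledge, that of Liard and Lissy \cite{LL}. It concerns groups of operators, with the same principal part in all equations.

We show that scalar controllability is enough for local operators, that the minimal times are related by the smallest eigenvalue of $\bD$, and that such a general principle holds exactly when the eigenvalues of $\bD$ are real.

We first say what local means. Write $\cN=\cM^*$, $\DD=\bigcap_kD(\cN^k)$ and $\|f\|_\omega=\|\one_\omega f\|$.

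\begin{definition}
We write $\omega_0\prec\omega$ if $\omega_0$ is the first member of a nondecreasing family $(\omega_r)_{0\le r\le1}$ of measurable subsets of $\omega$ such that, for some $C,p>0$ and $\theta\in(0,1)$,
\begin{equation}\label{loc}
\|\cN f\|_{\omega_r}\le Ch^{-p}\,\|f\|_{\omega_{r+h}}^{\theta}\Big(\sum_{j=0}^2\|\cN^jf\|_{\omega_{r+h}}\Big)^{1-\theta},
\qquad f\in\DD,\quad 0\le r<r+h\le1 .
\end{equation}
\end{definition}

This is a Caccioppoli type property. It holds for second order operators in divergence form whose coefficients are bounded and measurable on $\omega$, with any degeneracy, when $\dist(\omega_0,\Omega\setminus\omega)>0$. It also holds for operators of any order that are smooth and elliptic on an open set $\omega\Supset\omega_0$. See Proposition \ref{prop:loc}. It is not needed when all the equations are controlled, so our hypothesis will be
\begin{equation}\label{H}
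\omega_0\prec\omega,\qquad\text{or}\qquad \rank B=n\ \text{ and }\ \omega_0=\omega .
\end{equation}

Let $L(\mu)=\mu\bD+A$ and $L=L(\cM)$. The Kalman matrix and the Kalman operator are
\[
K(\mu)=\big[B\,|\,L(\mu)B\,|\cdots|\,L(\mu)^{n-1}B\big],\qquad \cK=K(\cM).
\]
Let $H_{-k}$ be the completion of $H$ for the norm $\|(\beta-\cM)^{-k}f\|$. Put $H_{-\infty}=\bigcup_kH_{-k}$ and $\Ran\cK=\cK(H_{-\infty}^{nm})$. The rank condition reads
\begin{equation}\label{kalman}
\rank K(\mu)=n\quad\text{for every }\mu\in\sigma_s(\cM):=\{\mu\in\C:\ \mu-\cM\text{ is not onto}\}.
\end{equation}
The set $\sigma_s(\cM)$ contains the boundary of $\sigma(\cM)$, so it is not empty. It equals $\sigma(\cM)$ if $\cM$ is self-adjoint or has compact resolvent. In the setting of \cite{A4,ABFM}, \eqref{kalman} is the condition $\ker\cK^*=\{0\}$.

\begin{theorem}\label{thm:main}
Assume that the eigenvalues of $\bD$ are positive, and let $d$ be the smallest one.
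\begin{enumerate}
\item Assume \eqref{H}, and that \eqref{scal} is null controllable in time $S$. Let $T>S/d$. Then $Y_0\in H^n$ can be steered to $0$ at time $T$ by \eqref{syst} if and only if $Y_0\in\Ran\cK$. System \eqref{syst} is null controllable in time $T$ if and only if \eqref{kalman} holds.
\item Conversely, if \eqref{syst} is null controllable in time $T$, then \eqref{kalman} holds, and \eqref{scal} with $\omega_0=\omega$ is null controllable in every time $S>dT$.
\end{enumerate}
\end{theorem}

Denote by $T_{\rm sc}$ and $T_{\rm sys}$ the infima of the null control times of \eqref{scal} and \eqref{syst}. For such $\bD$, and under \eqref{kalman}, the theorem gives
\begin{equation}\label{times}
\frac{T_{\rm sc}(\omega)}d\le T_{\rm sys}(\omega)\le\inf_{\omega_0\prec\omega}\frac{T_{\rm sc}(\omega_0)}d .
\end{equation}
If $\rank B=n$, then $T_{\rm sys}(\omega)=T_{\rm sc}(\omega)/d$ for every analytic semigroup and every $\omega$. We make no claim about controllability at the critical time itself.

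\begin{corollary}\label{cor:grushin}
Let $\cM=\partial_x^2+x^2\partial_y^2$ on $(-1,1)\times(0,\pi)$ with Dirichlet conditions. Let $\omega=\{g_1(y)<x<g_2(y)\}$, where $g_1<g_2$ are continuous from $[0,\pi]$ to $(-1,1)$, and put $x_*=\max_y\max(0,g_1(y),-g_2(y))$. If the eigenvalues of $\bD$ are positive and \eqref{kalman} holds, then
\[
T_{\rm sys}(\omega)=\frac{x_*^2}{2d}.
\]
\end{corollary}

Non-real eigenvalues are covered when the scalar cost is not too large.

\begin{theorem}\label{thm:complex}
Assume \eqref{parab} and \eqref{H}. Suppose that \eqref{scal} is null controllable in every time $S\le1$ with cost at most $e^{\Theta(S)}$, where $\Theta\ge1$ is nonincreasing and
\begin{equation}\label{loglog}
\int_0^1\log\Theta(S)\,dS<\infty .
\end{equation}
Then the conclusions of Theorem \ref{thm:main}(1) hold for every $T>0$. If \eqref{kalman} holds and $\Theta(S)=CS^{-\nu}$ with $\nu>0$, the cost of \eqref{syst} is at most $e^{C'T^{-\nu}}$ for $T\le1$.
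\end{theorem}

Without an extra assumption, the transfer fails for each such matrix.

\begin{theorem}\label{thm:counter}
Suppose that the eigenvalues of $\bD$ have positive real parts and that one of them is not real. Take $A=0$ and $B=I_n$, so that \eqref{kalman} holds.
\begin{enumerate}
\item There are a self-adjoint differential operator $\cM\le0$ of order four on the sphere $\mathbb S^2$ and open sets $\omega_0\prec\omega$ such that \eqref{scal} is null controllable in some time, while \eqref{syst} is null controllable in no time.
\item There are a self-adjoint operator $\cM\le0$ on $L^2(\mathbb S^2\times\mathbb N)$ and a set $\omega_0=\omega$ such that \eqref{scal} is null controllable in every time, while \eqref{syst} is null controllable in no time.
\end{enumerate}
\end{theorem}

The proofs concern the adjoint system, which we write forward in time:
\begin{equation}\label{adj}
\partial_t\varphi=(\bD^*\cN+A^*)\varphi,\qquad\varphi(0)=\varphi_0 .
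\end{equation}
The function $U(t,s)=e^{s\cN}\varphi(t)$ solves $\partial_tU=\bD^*\partial_sU+A^*U$, where the space variable is only a parameter. When the eigenvalues of $\bD$ are positive, this system is weakly hyperbolic. Hence the values of $\varphi$ on $(0,T)\times\omega$ determine those of the scalar solution $e^{s\cN}\varphi_0$ on $(0,dT)\times\omega$. There are two difficulties. First, Jordan blocks can cause a loss of infinitely many derivatives. We absorb it with a Gevrey multiplier. Second, only $B^*\varphi$ is observed. We handle this by an infinite iteration of \eqref{loc}.

The reduction to a scalar equation of order $n$ through a determinant is taken from \cite{A4,ABFM}. The passage from one time variable to the other is in the spirit of the transmutations between wave and heat equations in \cite{Mi1,EZ}. The proof of Theorem \ref{thm:complex} also uses time analyticity and a telescoping argument, as in \cite{Mi2,AEWZ}, and \eqref{loglog} is the classical log-log condition of Levinson. In Theorem \ref{thm:counter}, the use of Runge's theorem follows Koenig \cite{Ko}, and the splitting into a weakly and a strongly dissipated part is similar to that of \cite{BKL}. For descriptions of controllable states by Kalman matrices, compare \cite{A4,KL}.

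Section 2 contains the functional calculus and the algebraic tools. Section 3 proves the observability estimates. Theorems \ref{thm:main} and \ref{thm:complex} and Corollary \ref{cor:grushin} are proved in Section 4, and Theorem \ref{thm:counter} in Section 5. The letters $C,c$ denote positive constants that do not depend on the solution and may differ between occurrences.

\section{Functional calculus of the operator $\cM$ and some algebraic tools}

Replacing $(\cM,A)$ by $(\cM-\beta,A+\beta\bD)$ preserves the system, \eqref{loc} and \eqref{kalman}. It changes the scalar cost by a factor that is bounded for bounded times. We therefore assume $\beta=0$ in Sections 2--4. Fix $\alpha'>\alpha$ for which the second condition in \eqref{parab} still holds, and put $\Sigma=\Sigma_{\alpha'}$. On $\Sigma$ we have $\re\mu\le-c|\mu|$.

Let $\cA$ be the algebra of holomorphic functions on $\Sigma$ that are bounded by a constant times a power of $1+|\mu|$. The calculus of sectorial operators \cite{Ha} gives an algebra homomorphism $g\mapsto g(\cM)$ from $\cA$ to operators on $\bigcap_kD(\cM^k)$ and on $H_{-\infty}$. It has the usual meaning for polynomials and for $e^{t\mu}$. The Dunford integral gives
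\begin{equation}\label{fc}
\|g(\cM)\|_{\mathcal L(H)}\le C\sup_{\mu\in\Sigma}\,(1+|\mu|)|g(\mu)| .
\end{equation}
In particular, the calculus commutes with integration and differentiation in a parameter under uniform polynomial bounds. The same holds for $\cN$. We apply the calculus entrywise to matrices.

\subsection{Three lemmas on holomorphic functions}

\begin{lemma}\label{lem:div}
Let $g$ be entire and let $q$ be a polynomial of degree $n$ with roots $x_1,\dots,x_n$. Then $g(x)=q(x)W(x)+\sum_{j<n}r_jx^j$ with $W$ entire and
\[
|r_j|\le C_n\big(1+\max_k|x_k|\big)^n\sup\big\{|g(x)|:\dist(x,\operatorname{conv}\{x_1,\dots,x_n\})\le1\big\}.
\]
If the coefficients of $q$ are entire functions of a parameter and the leading one is constant, then $r_j$ and $W$ are entire in this parameter too.
\end{lemma}

\begin{proof}
Take $W(x)=\frac1{2\pi i}\oint\frac{g(y)\,dy}{q(y)(y-x)}$ on a large circle. This formula gives the holomorphic dependence. The remainder is Newton's interpolation polynomial. By the Hermite--Genocchi formula, its $k$-th divided difference is at most the supremum of $|g^{(k)}|/k!$ on the convex hull. Cauchy's inequalities conclude the proof.
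\end{proof}

The next two lemmas are classical. We include the short proofs.

\begin{lemma}\label{lem:F}
For $\varepsilon>0$ and $\gamma\in(0,1)$ there is an entire function $F$ such that
\[
|F(\mu)|\le Ce^{\varepsilon(\re\mu)_+-c|\mu|^\gamma}\quad(\mu\in\C),\qquad |F(\mu)|\ge e^{-C|\mu|^\gamma}\quad(\mu\in\Sigma).
\]
\end{lemma}

\begin{proof}
Let $g(w)=(e^w-1)/w$ and $F(\mu)=\prod_{k\ge1}g(a_k\mu)$, where $a_k=c_0k^{-1/\gamma}$ and $\sum a_k=\varepsilon$. We have $|g(w)|\le e^{(\re w)_+}\min(1,2/|w|)$, and at least $c|\mu|^\gamma-1$ indices satisfy $a_k|\mu|\ge2e$. This gives the upper bound. On $\Sigma$ we have $|g(w)|\ge1-|w|$ for $|w|\le1/2$ and $|g(w)|\ge c/|w|$ otherwise. Hence $|g(w)|\ge(1+|w|)^{-C}$ there. The lower bound follows from $\sum_k\log(1+a_k|\mu|)\le C|\mu|^\gamma$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $U\subset\C$ be open, bounded and convex, let $I\subset U$ be a real interval of positive length, and let $U'\subset U$ be compact. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic function $w$ on $U$ with values in a Hilbert space satisfies
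\[
\sup_{U'}\|w\|\le C\|w\|_{L^2(I)}^{\vartheta}\big(\sup_U\|w\|\big)^{1-\vartheta}.
\]
\end{lemma}

\begin{proof}
A primitive of $w$ vanishing at a point of $I$ is bounded by $C\|w\|_{L^2(I)}$ on $I$ and by $C\sup_U\|w\|$ on $U$. Apply the two-constants theorem to it, and then Cauchy's inequality.
\end{proof}

We use the Paley--Wiener theorem in the following form. If $k$ is entire and $|k(\tau)|\le Ce^{R(\re\tau)_+-c|\tau|^\gamma}$, then
\begin{equation}\label{PW}
k(\tau)=\int_0^R\kappa(t)e^{t\tau}dt,\qquad \kappa\in C^\infty(\R),\quad\operatorname{supp}\kappa\subset[0,R],\quad\|\kappa^{(i)}\|_\infty\le C'e^{C'i^2}.
\end{equation}
The last bound follows from $\|\kappa^{(i)}\|_\infty\le C\int_\R|\xi|^ie^{-c|\xi|^\gamma}d\xi$, so $C'$ depends only on $C,c,\gamma$.

\subsection{The characteristic polynomial}

Let $E(\mu)=\mu\bD^*+A^*$, let $d_1,\dots,d_n$ be the eigenvalues of $\bD^*$, and put
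\[
P(\tau,\mu)=\det(\tau-E(\mu))=\sum_{l+j\le n}p_{lj}\tau^l\mu^j .
\]
The part of degree $n$ is $\prod_k(\tau-d_k\mu)$. In particular $p_{n0}=1$ and $p_{0n}\ne0$. At a zero of $P$, the numbers $1+|\tau|$ and $1+|\mu|$ are comparable, because $\bD$ is invertible. At such a zero $\prod_k|\tau-d_k\mu|\le C(1+|\mu|)^{n-1}$, so
\begin{equation}\label{roots}
P(\tau,\mu)=0\quad\Longrightarrow\quad\min_k|\tau-d_k\mu|\le C(1+|\mu|)^{1-1/n}.
\end{equation}
Divide $\tau\mapsto e^{\zeta\tau}$ by $P(\cdot,\mu)$. Lemma \ref{lem:div} and the Cayley--Hamilton theorem give entire functions $e_l$ such that, for $\mu\in\C$ and $\zeta$ in a bounded set,
\begin{equation}\label{el}
\begin{gathered}
e^{\zeta E(\mu)}=\sum_{l<n}e_l(\zeta,\mu)E(\mu)^l,\\
|\partial_\zeta^ie_l(\zeta,\mu)|\le C_i(1+|\mu|)^{n+i}\exp\Big(\max_k\re(\zeta d_k\mu)+C|\zeta|(1+|\mu|)^{1-1/n}\Big).
\end{gathered}
\end{equation}
By the choice of $\Sigma$, there is $\eta\in(0,\pi/2)$ such that, for bounded $\zeta$,
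\begin{equation}\label{elsec}
|\partial_\zeta^ie_l(\zeta,\mu)|\le C_i(1+|\mu|)^{n+i}e^{-c|\zeta||\mu|},\qquad\mu\in\Sigma,\quad|\arg\zeta|\le\eta .
\end{equation}
The same statements hold for $L(\mu)$, with coefficients that we denote by $\tilde e_l$.

The operator $L$, with domain $D(\cM)^n$, generates an analytic semigroup. Indeed, $A$ is bounded, and for a Jordan block $w+N$ of $\bD$ the resolvent of $(w+N)\cM$ at $\lambda$ is $\sum_{k<n}N^k\cM^k(\lambda-w\cM)^{-k-1}$. By uniqueness of classical solutions, $e^{tL}$ and $e^{tL^*}$ are the functions $e^{tL(\mu)}$ and $e^{tE(\mu)}$ evaluated at $\cM$ and at $\cN$ respectively.

\subsection{The range of the Kalman operator}

\begin{proposition}\label{prop:range}
\begin{enumerate}
\item If $Y_0\in H^n$ can be steered to $0$ by \eqref{syst} in some time, then $Y_0\in\Ran\cK$.
\item We have $H^n\subset\Ran\cK$ if and only if \eqref{kalman} holds. In that case $\cK$ has a bounded right inverse from $H^n$ to $H_{-k}^{nm}$ for some $k$.
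\end{enumerate}
\end{proposition}

\begin{proof}
Write the Smith normal form $K=U\,[\operatorname{diag}(q_1,\dots,q_n)\,|\,0]\,V$. Here the $q_i$ are polynomials, possibly zero, and $U,V$ are polynomial matrices with polynomial inverses. Then
\begin{equation}\label{smith}
\Ran\cK=U(\cM)\big(q_1(\cM)H_{-\infty}\times\dots\times q_n(\cM)H_{-\infty}\big).
\end{equation}

(1) If $Y(T)=0$, Duhamel's formula gives
\[
e^{TL}Y_0=-\sum_{l<n}L^lB\int_0^T\tilde e_l(T-t,\cM)\one_\omega v(t)\,dt\in\Ran\cK .
\]
The space $\Ran\cK$ is invariant under $g(\cM)$ for scalar $g\in\cA$. It is invariant under $L$ by the Cayley--Hamilton theorem, hence under $e^{TL}$. The adjugate of a matrix is a polynomial in that matrix, with coefficients polynomial in its entries. Applying the adjugate of $e^{TL(\mu)}$, we get
\[
g(\cM)Y_0\in\Ran\cK,\qquad g(\mu)=\det e^{TL(\mu)}=e^{T\tr A}e^{\mu T\tr\bD}.
\]
By \eqref{smith} it remains to show, for a polynomial $q$ and $y\in H_{-\infty}$, that $g(\cM)y\in q(\cM)H_{-\infty}$ implies $y\in q(\cM)H_{-\infty}$. If $q=0$, this holds because the operators of an analytic semigroup are injective. If $q\ne0$, take a polynomial $a$ that interpolates $1/g$ at the zeros of $q$, with multiplicities. Then $b=(1-ag)/q$ belongs to $\cA$, and $y=a(\cM)g(\cM)y+q(\cM)b(\cM)y$ lies in $q(\cM)H_{-\infty}$.

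(2) Since $\Ran\cK$ is invariant under $\cM$, it contains $H^n$ if and only if it equals $H_{-\infty}^n$. By \eqref{smith}, this means that every $q_i(\cM)$ is onto on $H_{-\infty}$.

Now $\mu-\cM$ is onto on $H_{-\infty}$ if and only if $\mu\notin\sigma_s(\cM)$. Indeed, if $(\mu-\cM)x=y\in H$ with $x\in H_{-\infty}$, repeated use of $x=\cM^{-1}(\mu x-y)$ gives $x\in D(\cM)$. The converse follows by applying powers of $\cM$. A product of commuting operators is onto if and only if each factor is. As $\sigma_s(\cM)\neq\emptyset$, the condition is therefore that no $q_i$ vanishes at a point of $\sigma_s(\cM)$. This is \eqref{kalman}.

In that case each linear factor of $q_i(\cM)$ has a right inverse that is bounded on $H$, and hence one that is bounded on any given $H_{-k}$. Composing with $U(\cM)^{-1}$ and $V(\cM)^{-1}$ gives the last assertion.
\end{proof}

\begin{remark}
Suppose that $\cM$ is self-adjoint with compact resolvent, with eigenvalues $-\lambda_p$. Then \eqref{smith} shows that $Y_0\in H^n$ belongs to $\Ran\cK$ if and only if, for every $p$, its $p$-th Fourier coefficient lies in the range of $K(-\lambda_p)$. This includes the case where $\rank K(-\lambda_p)<n$ for all $p$.
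\end{remark}

\section{Observability estimates}

In this section $\varphi$ solves \eqref{adj} with $\varphi_0\in\DD^n$, and
\[
z=B^*\varphi,\qquad O=\|z\|_{L^2((0,T)\times\omega)} .
\]
Then $z\in C^\infty([0,\infty);D(\cN^k)^m)$ for all $k$, and $z$ extends holomorphically to $|\arg t|<\eta$. By the Cayley--Hamilton theorem and \eqref{el},
\begin{equation}\label{scalar}
P(\partial_t,\cN)z=0,\qquad z(t+\zeta)=\sum_{l<n}e_l(\zeta,\cN)\,\partial_t^lz(t)\quad(t\ge0,\ |\arg\zeta|<\eta).
\end{equation}
We shall bound every $\cN^j\partial_t^iz(T)$ by $O$. No rank condition is needed for this.

\subsection{Local estimates}

We first check that \eqref{loc} holds in the announced cases.

\begin{proposition}\label{prop:loc}
We have $\omega_0\prec\omega$ in each of the following situations.
\begin{enumerate}
\item The set $\Omega\subset\R^N$ is open, $\dist(\omega_0,\Omega\setminus\omega)>0$, and $-\cM$ is associated with a closed sectorial form $\mathfrak a$ such that
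\[
\mathfrak a(f,g)=\int_\Omega Xf\cdot\overline{Xg}+(b_1\cdot Xf)\bar g+f\,b_2\cdot\overline{Xg}+b_0f\bar g,\qquad X=a^{1/2}\nabla,
\]
whenever $f$ or $g$ vanishes outside $\omega$. The real symmetric matrix $a\ge0$ and the coefficients $b_0,b_1,b_2$ are measurable and bounded on $\omega$. Multiplication by bounded Lipschitz functions vanishing outside $\omega$ preserves the form domain and obeys the Leibniz rule for $X$.
\item The set $\omega$ is open in a smooth Riemannian manifold $\Omega$, $\omega_0\Subset\omega$, and $\cN$ acts on $\omega$ as an elliptic differential operator with smooth coefficients.
\end{enumerate}
\end{proposition}

\begin{proof}
For $r>0$ let $\omega_r=\{x\in\Omega:\dist(x,\omega_0)<r\delta\}$, with $\delta>0$ small. Write $\|\cdot\|'=\|\cdot\|_{\omega_{r+h}}$ and $Z=\sum_{j\le2}\|\cN^jf\|'$.

(1) Take a Lipschitz function $0\le\chi\le1$ that equals $1$ on $\omega_r$ and $0$ outside $\omega_{r+h}$, with $|\nabla\chi|\le C/h$. The adjoint form $\mathfrak a^*$ has the same structure as $\mathfrak a$. The identity $\mathfrak a^*(f,\chi^2f)=-\langle\cN f,\chi^2f\rangle$ and Young's inequality give
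\[
\|\chi Xf\|^2\le Ch^{-2}\|f\|'\,(\|f\|'+\|\cN f\|').
\]
Applied to $\cN f$, this gives $\|\chi X\cN f\|\le Ch^{-1}Z$. Therefore
\[
\|\chi\cN f\|^2=-\mathfrak a^*(f,\chi^2\cN f)\le C\big(\|\chi Xf\|+\|f\|'\big)\big(\|\chi X\cN f\|+h^{-1}\|\cN f\|'\big)\le Ch^{-2}(\|f\|')^{1/2}Z^{3/2}.
\]
This is \eqref{loc} with $\theta=1/4$.

(2) Let $k$ be the order. Take a smooth $\chi$ that equals $1$ on $\omega_r$ and is supported in $\omega_{r+h/2}$, with derivatives bounded by powers of $1/h$. Then $\|\cN f\|_{\omega_r}\le C\|\chi f\|^{1/2}\|\chi f\|_{H^{2k}}^{1/2}$. The interior estimate for the elliptic operator $\cN^2$, on balls of radius comparable to $h$, gives $\|\chi f\|_{H^{2k}}\le Ch^{-C}Z$.
\end{proof}

Assume $\omega_0\prec\omega$ and put $\theta_0=\theta^n$. For $f\in\DD^m$ and $j<n$ we have
\begin{equation}\label{locn}
\|\cN^jf\|_{\omega_r}\le Ch^{-np}\|f\|_{\omega_{r+h}}^{\theta_0}\Big(\sum_{k\le n}\|\cN^kf\|_{\omega_{r+h}}\Big)^{1-\theta_0}.
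\end{equation}
Indeed, let $x_j\le 1$ be the quotient of $\|\cN^jf\|_{\omega_{r+h-jh/n}}$ by the sum on the right. Then \eqref{loc} gives $x_j\le Ch^{-p}x_{j-1}^\theta$ for $1\le j<n$.

The next lemma uses the equation $P(\partial_t,\cN)z=0$ to turn the exponent $\theta_0$ into $1$. This is what allows us to work with no information on the cost and with no loss of time.

\begin{lemma}\label{lem:iter}
Assume $\omega_0\prec\omega$ and let $b,R>0$. Let $(f_i)_{i\ge0}\subset\DD^m$ satisfy, for all $i\ge0$,
\[
\sum_{l+j\le n}p_{lj}\,\cN^jf_{i+l}=0,\qquad\|f_i\|_\omega\le Re^{bi^2}.
\]
Assume also that $\sup_ie^{-bi^2}\|\cN^jf_i\|<\infty$ for $j<n$. Then $\|\cN^jf_0\|_{\omega_0}\le CR$ for $j<n$, where $C$ depends only on $b$, $m$, $P$ and the constants in \eqref{loc}.
\end{lemma}

\begin{proof}
Let $r_k=1-2^{-k}$ and
\[
y_k=R^{-1}\max\{\|\cN^jf_i\|_{\omega_{r_k}}:\ j<n,\ i\le nk\}.
\]
Since $p_{0n}\neq0$, the recurrence gives $\|\cN^nf_i\|_{\omega_{r_{k+1}}}\le CRy_{k+1}$ for $i\le nk$. Apply \eqref{locn} to these $f_i$, with $r=r_k$ and $h=2^{-k-1}$. We obtain $y_k\le e^{C(k+1)^2}y_{k+1}^{1-\theta_0}$. Thus, for every $N$,
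\[
y_0\le\exp\Big(C\sum_{k\ge0}(k+1)^2(1-\theta_0)^k\Big)\;y_N^{(1-\theta_0)^N}.
\]
The last hypothesis gives $y_N\le C_fe^{bn^2N^2}$ with some finite $C_f$. So the upper limit of the last factor is at most $1$.
\end{proof}

In the second case of \eqref{H}, the role of \eqref{loc} is played by the identity
\begin{equation}\label{full}
\cN^jz=B^*\big((\bD^*)^{-1}(\partial_t-A^*)\big)^j(BB^*)^{-1}Bz ,
\end{equation}
whose right side contains only time derivatives.

\subsection{Estimate for the scalar equation of order $n$: positive eigenvalues}

By duality, the null controllability of \eqref{scal} in time $S$ with cost $C_S$ is equivalent to
\begin{equation}\label{obs1}
\|e^{S\cN}f\|^2\le C_S^2\int_0^S\|e^{s\cN}f\|_{\omega_0}^2\,ds,\qquad f\in H.
\end{equation}

\begin{theorem}\label{thm:obsreal}
Under the assumptions of Theorem \ref{thm:main}(1), for all $i,j\ge0$ there is $C$ such that $\|\cN^j\partial_t^iz(T)\|\le CO$.
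\end{theorem}

\begin{proof}
Fix $\gamma\in(1-1/n,1)$ and take $F$ from Lemma \ref{lem:F} with $\varepsilon=dT-S$. For $0\le s\le S$ put $F_s(\mu)=e^{s\mu}F(\mu)$. Then $|F_s(\mu)|\le Ce^{dT(\re\mu)_+-c|\mu|^\gamma}$. All constants below are uniform in $s$.

\smallskip
\textbf{Step 1: a transmutation formula.} Divide $F_s$ by the polynomial $P(\tau,\cdot)$:
\begin{equation}\label{division}
F_s(\mu)=P(\tau,\mu)W_s(\tau,\mu)+\sum_{j<n}k_j(s,\tau)\mu^j .
\end{equation}
The functions $W_s$ and $k_j(s,\cdot)$ are entire. Let $\mu$ be within distance $1$ of the convex hull of the roots of $P(\tau,\cdot)$. By \eqref{roots}, $\mu$ is within distance $C(1+|\tau|)^{1-1/n}$ of the segment joining $\tau/\max_kd_k$ to $\tau/d$. Hence
\[
(\re\mu)_+\le d^{-1}(\re\tau)_++C(1+|\tau|)^{1-1/n},\qquad|\mu|\ge c|\tau|-C .
\]
Since $\gamma>1-1/n$, Lemma \ref{lem:div} gives $|k_j(s,\tau)|\le Ce^{T(\re\tau)_+-c|\tau|^\gamma}$. Therefore $k_j(s,\tau)=\int_0^T\kappa_j(s,t)e^{t\tau}dt$, with $\kappa_j(s,\cdot)$ as in \eqref{PW}.

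For fixed $\mu$, substitute the matrix $E(\mu)$ for $\tau$ in \eqref{division}. As $P(E(\mu),\mu)=0$, we get
\[
F_s(\mu)I_n=\sum_{j<n}\mu^j\int_0^T\kappa_j(s,t)e^{tE(\mu)}dt .
\]
Evaluate this identity at $\cN$, apply it to $\partial_t^l\varphi(0)$, and multiply by $B^*$. The result is
\begin{equation}\label{transm}
e^{s\cN}F(\cN)\,\partial_t^lz(0)=\sum_{j<n}\cN^j\int_0^T\kappa_j(s,t)\,\partial_t^lz(t)\,dt,\qquad0\le s\le S .
\end{equation}

\textbf{Step 2: the right side on $\omega_0$.} Fix $s$ and $j,l<n$, and put
\[
f_i=\int_0^T\kappa_j(s,t)\,\partial_t^{l+i}z(t)\,dt=(-1)^{l+i}\int_0^T\partial_t^{l+i}\kappa_j(s,t)\,z(t)\,dt .
\]
There are no boundary terms, since $\kappa_j(s,\cdot)$ is smooth on $\R$ and supported in $[0,T]$. The first expression and \eqref{scalar} give the recurrence of Lemma \ref{lem:iter}. The second gives
\[
\|f_i\|_\omega\le Ce^{Ci^2}O,\qquad\|\cN^kf_i\|\le Ce^{Ci^2}\sup_{[0,T]}\|\cN^kz\|.
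\]
If $\omega_0\prec\omega$, Lemma \ref{lem:iter} yields $\|\cN^jf_0\|_{\omega_0}\le CO$. In the second case of \eqref{H}, the same bound follows from \eqref{full} by integration by parts. So the right side of \eqref{transm} has norm at most $CO$ on $\omega_0$.

\smallskip
\textbf{Step 3: conclusion.} Apply \eqref{obs1} to $f=F(\cN)\partial_t^lz(0)$. By Step 2,
\[
\|F_S(\cN)\,\partial_t^lz(0)\|\le CO,\qquad l<n .
\]
Now let $i,j\ge0$ be arbitrary. By \eqref{scalar},
\[
\cN^j\partial_t^iz(T)=\sum_{l<n}g_l(\cN)F_S(\cN)\partial_t^lz(0),\qquad g_l(\mu)=\frac{\mu^j\,\partial_\zeta^ie_l(T,\mu)}{e^{S\mu}F(\mu)} .
\]
By \eqref{el} and Lemma \ref{lem:F}, we have $|g_l(\mu)|\le Ce^{(dT-S)\re\mu+C|\mu|^\gamma}\le Ce^{-c|\mu|}$ on $\Sigma$. Thus $g_l(\cN)$ is bounded by \eqref{fc}, and the theorem follows.
\end{proof}

\subsection{Estimate for the scalar equation of order $n$: complex eigenvalues}

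\begin{theorem}\label{thm:obscomplex}
Under the assumptions of Theorem \ref{thm:complex}, for $0<T\le1$ and $i,j\ge0$ there is $C_T$ such that $\|\cN^j\partial_t^iz(T)\|\le C_TO$. If $\Theta(S)=CS^{-\nu}$, one can take $C_T=e^{C'T^{-\nu}}$.
\end{theorem}

\begin{proof}
Put $J(t)=\sum_{l<n}\|\partial_t^lz(t)\|$.

\smallskip
\textbf{Step 1: an interpolation inequality.} We show that there are $b,\theta_1\in(0,1)$ and $C$, independent of $T$, such that
\begin{equation}\label{interp}
J(t+\delta)\le C\delta^{-C}e^{\Theta(b\delta)}\,O^{\theta_1}J(t)^{1-\theta_1},\qquad0\le t<t+\delta\le T .
\end{equation}
Let $t'=t+\delta/2$ and $\varrho=(\delta\sin\eta)/16$. By \eqref{scalar}, \eqref{elsec} and \eqref{fc},
\[
\|\cN^jz(t'+\zeta)\|\le C\delta^{-C}J(t),\qquad|\zeta|\le4\varrho,\quad j\le n .
\]
Lemma \ref{lem:two}, rescaled and applied to $\one_\omega z$, gives $\|z(t'+\zeta)\|_\omega\le C\delta^{-C}O^\vartheta J(t)^{1-\vartheta}$ for $|\zeta|\le2\varrho$. We now use either \eqref{locn} with $r=0$ and $h=1$, or \eqref{full} and Cauchy's inequalities. In both cases, for some $\theta_1\in(0,1)$,
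\begin{equation}\label{disc}
\|\cN^jz(t'+\zeta)\|_{\omega_0}\le C\delta^{-C}O^{\theta_1}J(t)^{1-\theta_1},\qquad|\zeta|\le\varrho,\quad j<n .
\end{equation}

For $0\le s\le b\delta$, let $\sum_{j<n}k_j(s,\tau)\mu^j$ now be the remainder of $e^{s\mu}$ modulo $P(\tau,\cdot)$. If $b$ is small enough, Lemma \ref{lem:div} gives, for $l<n$,
\[
|\tau^lk_j(s,\tau)|\le C(1+|\tau|)^{2n}e^{Cs|\tau|}\le C\delta^{-2n}e^{\varrho|\tau|/2}.
\]
By Cauchy's inequalities, the Taylor coefficients $c_k$ of this function of $\tau$ satisfy $k!\,|c_k|\le C\delta^{-2n}(k+1)(\varrho/2)^k$. Hence the Borel transform $\kappa_{jl}(s,\zeta)=\sum_kk!\,c_k\zeta^{-k-1}$ is bounded by $C\delta^{-C}$ on $|\zeta|=\varrho$, and
\[
\tau^lk_j(s,\tau)=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\kappa_{jl}(s,\zeta)e^{\zeta\tau}d\zeta .
\]
Substitute $\tau=E(\mu)$ in the division formula, multiply by $E(\mu)^le^{t'E(\mu)}$, and evaluate at $\cN$. As for \eqref{transm}, we obtain
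\[
e^{s\cN}\partial_t^lz(t')=\sum_{j<n}\frac1{2\pi i}\oint_{|\zeta|=\varrho}\kappa_{jl}(s,\zeta)\,\cN^jz(t'+\zeta)\,d\zeta .
\]
By \eqref{disc}, and by \eqref{obs1} in time $b\delta$, the norm $\|e^{b\delta\cN}\partial_t^lz(t')\|$ is bounded by the right side of \eqref{interp}. Finally, if $b$ is small enough, \eqref{elsec} gives $|\partial_\zeta^ke_l(\delta/2,\mu)e^{-b\delta\mu}|\le C(1+|\mu|)^{2n}e^{-c\delta|\mu|}$ on $\Sigma$ for $k<n$. With \eqref{scalar} and \eqref{fc} this yields
\[
J(t+\delta)\le C\delta^{-C}\sum_{l<n}\|e^{b\delta\cN}\partial_t^lz(t')\|,
\]
which proves \eqref{interp}.

\smallskip
\textbf{Step 2: iteration.} Write the factor $C\delta^{-C}e^{\Theta(b\delta)}$ in \eqref{interp} as $e^{\Theta_1(\delta)}$. We may assume $\Theta_1\ge1$. The function $\Theta_1$ is nonincreasing and satisfies \eqref{loglog}. Fix $q>1$ with $q(1-\theta_1)<1$, and let $\sigma_k$ be the measure of $\{\delta\in(0,1]:\Theta_1(\delta)>q^k\}$. By \eqref{loglog}, $\sum\sigma_k<\infty$. For $k_0$ large, the numbers $\delta_k=\sigma_{k+k_0}+2^{-k-k_0}$ satisfy
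\[
\sum_{k\ge0}\delta_k\le T/2,\qquad\Theta_1(\delta_k)\le q^{k+k_0}.
\]
Put $t_0=T/2$ and $t_{k+1}=t_k-\delta_k$, and apply \eqref{interp} on each $[t_{k+1},t_k]$. Since $J$ is bounded on $[0,T]$, letting $k\to\infty$ gives
\[
J(T/2)\le\exp\Big(\sum_{k\ge0}(1-\theta_1)^k\Theta_1(\delta_k)\Big)\,O ,
\]
and the series converges. If $\Theta(S)=CS^{-\nu}$, take instead $\delta_k=\frac T2(1-q^{-1/\nu})q^{-k/\nu}$. The sum is then at most $CT^{-\nu}$. To finish, note that $\|\cN^j\partial_t^iz(T)\|\le CT^{-C}J(T/2)$ by \eqref{scalar} and \eqref{elsec}.
\end{proof}

\section{Null controllability of problem \eqref{syst}}

We first prove the transfer in the reverse direction. It needs no locality.

\begin{proposition}\label{prop:converse}
Assume that the eigenvalues of $\bD$ are positive and that \eqref{syst} is null controllable in time $T$. Then \eqref{obs1} holds with $\omega_0=\omega$ for every $S>dT$.
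\end{proposition}

\begin{proof}
By duality, the solutions of \eqref{adj} satisfy $\|\varphi(T)\|\le C\|\varphi\|_{L^2((0,T)\times\omega)}$. By density, it suffices to consider $u(s)=e^{s\cN}f$ with $f\in\DD$. Fix $S_1\in(dT,S)$.

\smallskip
\textbf{Step 1: solutions of the system built from $u$.} Take $F$ from Lemma \ref{lem:F} with $\varepsilon=1$ and $\gamma\in(1-1/n,1)$. Put $\Phi(t,\mu)=F(\mu)e^{tE(\mu)}$ and $R=S+1+T\max_kd_k$. By \eqref{el},
\[
\|\Phi(t,\mu)\|\le Ce^{R(\re\mu)_+-c|\mu|^\gamma},\qquad0\le t\le T,\quad\mu\in\C .
\]
By \eqref{PW}, $\Phi(t,\mu)=\int_0^R\kappa(t,s)e^{s\mu}ds$ with a bounded matrix kernel $\kappa$. Each column of $\Phi(t,\cN)f=\int_0^R\kappa(t,s)u(s)\,ds$ solves \eqref{adj}. Therefore
\begin{equation}\label{conv1}
\|\Phi(T,\cN)f\|\le C\|u\|_{L^2((0,R)\times\omega)} .
\end{equation}

\textbf{Step 2: recovery of $u(S_1)$.} For large $|\mu|$, let $\Pi(\mu)$ be the Riesz projection of $\bD^*+\mu^{-1}A^*$ associated with the eigenvalues close to $d$, divided by its rank. It is holomorphic for large $|\mu|$ and has trace $1$. Integrating the resolvent over a circle of small radius $\epsilon$ around $d$ gives, for large $|\mu|$,
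\begin{equation}\label{riesz}
\|\Pi(\mu)e^{-TE(\mu)}\|\le C_\epsilon\,e^{-dT\re\mu+\epsilon T|\mu|}.
\end{equation}
We replace $\Pi$ by an entire function. Fix $b>T\|\bD\|/\cos\alpha'$. Split the Laurent series at infinity as $e^{-b\mu}\Pi(\mu)=G_+(\mu)+G_-(\mu)$, where $G_+$ is entire and $G_-(\mu)\to0$ as $|\mu|\to\infty$. This splitting is unique, so taking traces gives $\tr G_+(\mu)=e^{-b\mu}$. Thus
\[
\widetilde\Pi(\mu):=e^{b\mu}G_+(\mu)
\]
is entire, has trace $1$, and equals $\Pi(\mu)-e^{b\mu}G_-(\mu)$ for large $|\mu|$. Put
\[
g(\mu)=e^{S_1\mu}F(\mu)^{-1}\,\widetilde\Pi(\mu)\,e^{-TE(\mu)} .
\]
By \eqref{riesz} with $\epsilon$ small, the choice of $b$ and Lemma \ref{lem:F}, we have $\|g(\mu)\|\le Ce^{-c|\mu|}$ on $\Sigma$. So the entries of $g(\cN)$ are bounded operators. Since $\tr\big(g(\mu)\Phi(T,\mu)\big)=e^{S_1\mu}$, \eqref{conv1} gives
\begin{equation}\label{conv2}
\|u(S_1)\|\le C\|u\|_{L^2((0,R)\times\omega)} .
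\end{equation}

\textbf{Step 3: removal of the times after $S$.} The function $u$ is holomorphic and bounded by $C\|u(S_1)\|$ in a sector with vertex $S_1$. Lemma \ref{lem:two} gives
\[
\sup_{S\le s\le R}\|u(s)\|_\omega\le C\|u\|_{L^2((S_1,S)\times\omega)}^\vartheta\|u(S_1)\|^{1-\vartheta}.
\]
Insert this in \eqref{conv2} and use Young's inequality. We get $\|u(S_1)\|\le C\|u\|_{L^2((0,S)\times\omega)}$. As $\|u(S)\|\le C\|u(S_1)\|$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:complex}]
The necessity of $Y_0\in\Ran\cK$ and of \eqref{kalman} is given by Proposition \ref{prop:range}. Together with Proposition \ref{prop:converse}, this proves Theorem \ref{thm:main}(2).

For sufficiency, let $Y_0=\sum_{l<n}L^lBu_l\in H^n$ with $u_l\in H_{-k}^m$. In the case of Theorem \ref{thm:complex} we may assume $T\le1$. For $\varphi_0\in\DD^n$ we have $B^*(L^*)^l\varphi=\partial_t^lz$. So Theorem \ref{thm:obsreal}, or Theorem \ref{thm:obscomplex}, gives
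\[
|\langle Y_0,\varphi(T)\rangle|=\Big|\sum_{l<n}\langle\cM^{-k}u_l,\cN^k\partial_t^lz(T)\rangle\Big|\le C_T\Big(\sum_{l<n}\|u_l\|_{H_{-k}}\Big)\|B^*\varphi\|_{L^2((0,T)\times\omega)} .
\]
By the Hahn--Banach and Riesz theorems, there is $v$ with $\|v\|_{L^2}\le C_T\sum_l\|u_l\|_{H_{-k}}$ such that
\[
\langle Y_0,\varphi(T)\rangle+\int_0^T\langle\one_\omega v(t),B^*\varphi(T-t)\rangle\,dt=0\qquad\text{for all }\varphi_0\in\DD^n .
\]
The left side is $\langle Y(T),\varphi_0\rangle$ and $\DD$ is dense, so $Y(T)=0$. Under \eqref{kalman}, Proposition \ref{prop:range}(2) shows that this applies to every $Y_0$, with $\sum_l\|u_l\|_{H_{-k}}\le C\|Y_0\|$. This gives null controllability and the bound on the cost.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grushin}]
Duprez and Koenig \cite[Corollary 3.5]{DK} proved that $T_{\rm sc}(\omega)=x_*^2/2$ for every region of the stated form. For small $\epsilon>0$, the region $\omega_0=\{g_1+\epsilon<x<g_2-\epsilon\}$ has the same form, so $T_{\rm sc}(\omega_0)\le(x_*+\epsilon)^2/2$. It is at positive distance from $\Omega\setminus\omega$, so $\omega_0\prec\omega$ by Proposition \ref{prop:loc}(1). Now let $\epsilon\to0$ in \eqref{times}.
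\end{proof}

\begin{remark}
Other scalar results pass to systems in the same way. For the weakly and strongly degenerate operators $(ay_x)_x$ of \cite{ABFM}, the scalar equation is null controllable in every time from every interval \cite{ACF}. Theorem \ref{thm:main} therefore contains the main theorem of \cite{ABFM}, and it also describes the controllable states when the rank condition fails. Similarly, consider the Dirichlet operator $\Delta+\lambda|x|^{-2}$ on a smooth bounded domain of $\R^N$ containing $0$, with $N\ge3$ and $\lambda\le(N-2)^2/4$. The scalar equation is null controllable in every time from every nonempty open set \cite{Er}. Hence, when the eigenvalues of $\bD$ are positive, \eqref{kalman} characterizes the null controllability of the system from such a set. When all the data are real, real controls are obtained by taking real parts.
\end{remark}

\section{Failure of the transfer for non-real eigenvalues}

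Let $X_1,X_2,X_3$ be the generators of the rotations of $\mathbb S^2\subset\R^3$ about the coordinate axes, and put
\[
G=-X_1^2-X_2^2,\qquad Q=G^2+X_3^2,\qquad\Lambda=G+Q .
\]
These operators are diagonal in the basis of spherical harmonics $Y_\ell^k$, $|k|\le\ell$, which defines their self-adjoint realizations. The eigenvalue of $G$ is $\ell(\ell+1)-k^2$, and that of $X_3^2$ is $-k^2$. The operator $\Lambda$ has order four and is elliptic away from the equator.

Write $L^2(\mathbb S^2)=V_0\oplus V_1$, where $V_0$ corresponds to $|k|=\ell$ and $V_1$ to $|k|<\ell$. Let $\zeta=x_1+ix_2$. We use $\zeta$ to identify the upper hemisphere with the unit disc. The space $V_0$ is spanned by the functions $\zeta^\ell$ and $\bar\zeta^\ell$, on which $Q=0$ and $\Lambda=\ell$. So its elements are harmonic functions $g(\zeta)$ in the disc, and
\[
(e^{-s\Lambda}g)(\zeta)=g(e^{-s}\zeta).
\]
On $V_1$ the eigenvalues of $G$ are at least $3\ell-1\ge2\ell$. So those of $Q$ and $\Lambda$ are at least $3\ell^2\ge3$.

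We use two known facts. First, if $\omega'\subset\mathbb S^2$ is open and nonempty, then $\|f\|\le Ce^{C\ell}\|f\|_{\omega'}$ for sums $f$ of spherical harmonics of degree at most $\ell$ \cite{JL}. Second, suppose that a nonnegative self-adjoint operator satisfies $\|f\|\le Ce^{C\sqrt\lambda}\|f\|_{\omega'}$ on its spectral subspace for $[0,\lambda]$, for every $\lambda$. Then its heat semigroup satisfies the observability inequality from $\omega'$ in every time \cite{LR,Mi2}.

In this section $d$ denotes a non-real eigenvalue of $\bD^*$, and $\xi$ is a corresponding unit eigenvector. Put $t_*=2\pi/|\im d|$, and define two spiral bands in the upper hemisphere:
\[
\omega_0=\{e^{-dt+i\sigma}:2<t<t_*+3,\ |\sigma|<1\},\qquad\omega=\{e^{-dt+i\sigma}:1<t<t_*+4,\ |\sigma|<2\}.
\]

\begin{proof}[Proof of Theorem \ref{thm:counter}(1)]
Take $\cM=-\Lambda$. Then $\omega_0\prec\omega$ by Proposition \ref{prop:loc}(2).

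\smallskip
\textbf{Step 1: the scalar equation is null controllable in time $S=4+(t_*+3)\re d$.} Let $u(s)=e^{-s\Lambda}f=u_0(s)+u_1(s)$ with $u_i(s)\in V_i$, and put $O=\|u\|_{L^2((0,S)\times\omega_0)}$. Take a nonempty open set $\omega'\Subset\omega_0$. Interior parabolic regularity gives $\|Qu\|_{L^2((1,2)\times\omega')}\le CO$. The function $Qu=Qu_1$ is a solution with values in $V_1$, where $\Lambda\ge3\ell^2$. The two facts above give $\|Qu_1(2)\|\le CO$. Hence
\[
\|u_1(s)\|\le CO\quad(s\ge2),\qquad\|u_0\|_{L^2((2,S)\times\omega_0)}\le CO .
\]
Write $u_0(s,\zeta)=g(e^{-s}\zeta)$ with $g$ harmonic. By the mean value property, $|g|\le CO$ on each compact subset of $\bigcup_{2<s<S}e^{-s}\omega_0$. This open set contains the circle $|\zeta|=e^{1-S}$. Indeed, the points $e^{-dt}$ with $2<t<t_*+3$ have all possible arguments, and $s=S-1-t\re d$ lies in $(2,S)$. By the maximum principle, $|g|\le CO$ for $|\zeta|\le e^{-S}$. Thus $\|u_0(S)\|\le CO$, and \eqref{obs1} holds.

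\smallskip
\textbf{Step 2: the system is not null controllable.} Let $T>0$. For a polynomial $q$, the function $\varphi(t)=q(e^{-dt}\zeta)\,\xi$ solves \eqref{adj}. Its mean over $\mathbb S^2$ is $q(0)\xi$ at all times. Its values on $(0,T)\times\omega$ involve only the values of $q$ on
\[
\Gamma=\{e^{-dt+i\sigma}:1\le t\le t_*+4+T,\ |\sigma|\le2\}.
\]
The map $(t,\sigma)\mapsto e^{-dt+i\sigma}$ is injective on this rectangle. So $\Gamma$ is a closed Jordan domain, and it does not contain $0$. By Runge's theorem on $\Gamma\cup\{0\}$, there are polynomials with $q(0)=1$ and $\sup_\Gamma|q|$ arbitrarily small. Hence the inequality $\|\varphi(T)\|\le C\|\varphi\|_{L^2((0,T)\times\omega)}$ fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}(2)]
For $\epsilon>0$ let $\Lambda_\epsilon=\Lambda+\epsilon\Lambda^2$. Its eigenvalues are at least $\epsilon\ell^2$, so its heat semigroup is observable from $\omega$ in every time.

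\smallskip
\textbf{Step 1: observability in one fixed time is uniform in $\epsilon$.} We have $\Lambda=\psi(\Lambda_\epsilon)$, where $\psi(x)=(\sqrt{1+4\epsilon x}-1)/(2\epsilon)$. The function $e^{-s\psi}$ is the Laplace transform of a probability measure $\pi_s$ on $[0,\infty)$, an inverse Gaussian law, with mean $s\psi'(0)=s$. So, with $w(t)=e^{-t\Lambda_\epsilon}f$, we have $e^{-s\Lambda}f=\int w(t)\,\pi_s(dt)$. Let $S$ be as in part (1) and let $R\ge S$. By part (1) and Markov's inequality,
\[
\|w(S)\|\le\|e^{-S\Lambda}f\|\le C_1\sup_{s\le S}\|e^{-s\Lambda}f\|_\omega\le C_1\Big(\sup_{t\le R}\|w(t)\|_\omega+\frac SR\|w(S)\|\Big).
\]
The choice $R=S(1+2C_1)$ absorbs the last term. Apply the resulting inequality to the initial state $\int_0^1w(t)\,dt$, and use $\int_0^1e^{-tx}dt\ge e^{-x}$ for $x\ge0$. With $S'=R+1$ we obtain
\begin{equation}\label{unif}
\|w(S')\|\le\|w(S+1)\|\le2C_1\|w\|_{L^2((0,S')\times\omega)}\qquad\text{for all }\epsilon>0 .
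\end{equation}

\textbf{Step 2: the operator.} By Step 2 of part (1), for each $k\ge1$ there is a polynomial $q_k$ in $\zeta$ such that $q_k(0)=1$ and
\[
\|e^{-tdk\Lambda}q_k\|_{L^2((0,k)\times\omega)}<k^{-1}e^{-k^2\re d}.
\]
Since $q_k$ is a finite sum of eigenfunctions, this inequality remains true with $\Lambda_{\epsilon_k}$ in place of $\Lambda$, for some $\epsilon_k>0$. On $L^2(\mathbb S^2\times\mathbb N)$, with control region $\omega\times\mathbb N$, define
\[
\cM=-\bigoplus_{k\ge1}k(1+\Lambda_{\epsilon_k}).
\]
Fix $T>0$. If $kT\ge S'$, then \eqref{unif} shows that the scalar observability constant of the $k$-th block in time $T$ is at most $2C_1\sqrt k\,e^{S'-kT}$. This is bounded in $k$, and each of the finitely many other blocks is observable in time $T$. So \eqref{scal} is null controllable in time $T$.

On the other hand, $\varphi_k(t)=e^{-tdk(1+\Lambda_{\epsilon_k})}q_k\,\xi$, placed on the $k$-th sphere, solves \eqref{adj}. For $k\ge T$, its mean gives $\|\varphi_k(T)\|\ge ce^{-k^2\re d}$, while $\|\varphi_k\|_{L^2((0,T)\times\omega)}\le k^{-1}e^{-k^2\re d}$. Letting $k\to\infty$ shows that \eqref{syst} is not null controllable in time $T$.
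\end{proof}

\end{document}
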